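# The Fluctuations of the Berry-Esseen Error of Frequency Polygon Density Estimation for Spatial Random Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

As the sample grows, the bins of a frequency polygon slide past any fixed point $x\neq0$. We determine how the Berry-Esseen error at $x$ responds. The field is strictly stationary, with a density $f$ of bounded derivative, bounded conditional densities and sufficiently fast polynomial mixing. The bin width is $b=c_0\hat n^{-\nu}$ with $0<\nu<1$, and the estimator is standardized by its exact mean and variance. Where $f>0$, the error is a skewness term plus an arithmetic term that no Edgeworth correction of fixed order removes. For $\nu\ne1/2$ and every $x\ne0$ with $f(x)>0$, the arithmetic term multiplied by $\hat nbf(x)$ has a limiting distribution over the rectangular sampling regions. The limit is the law of an explicit function of a random lattice. It has infinite mean and does not depend on the point, the dimension or the field. For time series, one more observation acts as one step of the horocycle flow.

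## Keywords

Frequency Polygon, Berry-Esseen Error, Mixing Random Field, Space of Lattices, Horocycle Flow

## 1. Introduction

Let $\{X_{\mathbf i}:\mathbf i\in\mathbb Z^N\}$, $N\ge1$, be a strictly stationary real random field with marginal density $f$. Write $\hat n=n_1\cdots n_N$ for $\mathbf n=(n_1,\dots,n_N)$. For finite sets of sites $A,A'$, let $\alpha(A,A')$ be the strong mixing coefficient between the σ-fields they generate. We work under the condition

$$\alpha(A,A')\le C\,(|A|+|A'|+1)^{\tilde k}\,\varphi(\operatorname{dist}(A,A')),\tag{1}$$

where $\tilde k\ge0$ and $\varphi$ decreases to zero. The case $\tilde k=0$ is strong mixing, and (1) also covers the two size-dependent conditions of [1] [2].

The frequency polygon was analysed by Scott [3]. Its asymptotic normality for random fields is due to Carbon et al. [1] and El Machkouri [4]. Yang et al. [2] studied the rate of this convergence and gave $\hat n^{-2/(5(1+3N))}$ for the optimal bin width under exponential mixing. For kernel estimators of exponentially mixing sequences, Kuffner et al. [5] obtained a normal approximation with error $O(b\log n+(nb)^{-1/2})$.

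A frequency polygon is a weighted sum of two counts, so arithmetic enters, as in the lattice expansions of Esseen [6]. The closest results concern independent summands. Decrouez and Hall [7] expressed the discontinuous part of the error for two lattice means as a sum of sawtooth functions and bounded it by Diophantine type. For summands $\pm1\pm\alpha$, Bobkov [8] gave upper bounds within logarithmic factors of $1/n$, for almost every $\alpha$ and on average over $\alpha$. Dolgopyat and Fernando [9] showed that the Edgeworth remainder at a fixed argument has a limit law on the space of lattices when the atoms and their probabilities are drawn at random.

In the setting of [2] there is no parameter to draw at random. The point $x$, the field and the origin of the bins are fixed, and only $\mathbf n$ changes. We ask whether the resulting deterministic array of errors obeys a statistical law. We show that it does at every $x\neq0$ with $f(x)>0$, under the assumptions of Section 2 and for bin widths $c_0\hat n^{-\nu}$ with $\nu\ne1/2$. The origin is a true exception. As far as we know, the question has not been considered before.

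The proof needs a local expansion for the bin counts of a mixing field. It also needs the equidistribution of $\beta(n_1\cdots n_N)^\nu$ modulo one at the fine scale $\hat n^{\nu-1}$, for every $\beta\ne0$.

Section 2 states the results, Section 3 proves the lemmas, and Section 4 proves the theorems. The letters $c,C$ denote positive constants, $\|\cdot\|$ is the supremum norm, and $e(y)=e^{2\pi iy}$. The standard normal distribution function and density are $\Phi$ and $\phi$.

## 2. Main Results

The field is observed at the sites with $1\le i_l\le n_l$ for all $l$. Fix $c_0>0$ and $\nu\in(0,1)$, and put $b=c_0\hat n^{-\nu}$. Let $v_k$ be the number of observations in $I_k=[(k-1)b,kb)$. Write $x/b+1/2=k+t$, with $k$ an integer and $0\le t<1$. The frequency polygon is

$$f_{\mathbf n}(x)=\frac{w\cdot V}{\hat nb},\qquad w=w(t)=(1-t,\,t),\qquad V=(v_k,v_{k+1}).$$

**Assumption (A1)** The density $f$ has a bounded derivative. The conditional densities of $X_{\mathbf j}$ given $X_{\mathbf i}$ are bounded uniformly in $\mathbf i\ne\mathbf j$.

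**Assumption (A2)** Condition (1) holds with $\varphi(u)=O(u^{-\theta})$ for some $\theta\ge7N(\tilde k+7)/\nu$.

Let $F_{\mathbf n}$ be the distribution function of $(f_{\mathbf n}(x)-\mathbb Ef_{\mathbf n}(x))/\sqrt{\operatorname{Var}f_{\mathbf n}(x)}$, and let $\kappa_3,\kappa_4$ be its third and fourth cumulants. Define the Berry-Esseen error and its arithmetic term by

$$\Delta_{\mathbf n}(x)=\|F_{\mathbf n}-\Phi\|,\qquad R_{\mathbf n}(x)=\sqrt{2\pi}\,\Delta_{\mathbf n}(x)-\kappa_3/6 .$$

Also put

$$\lambda=\lambda_{\mathbf n}=\hat nbf(x),\qquad a=\frac{\sqrt\lambda}{|w|},\qquad \gamma(t)=\frac{t^3+(1-t)^3}{|w(t)|^3}.$$

To a lattice $L\subset\mathbb R^2$ of covolume one we attach the Fourier series

$$D_L(y)\sim\sum_{\xi\in L,\ \xi_1\ne0}\frac{e^{-2\pi^2\xi_2^2}}{2\pi i\,\xi_1}\,e(\xi\cdot y),\qquad y\in\mathbb R^2 .$$

Let $M(L)$ be the $L^\infty$ norm of the periodic function with this series, and set $M(L)=\infty$ if there is no such bounded function. The lattices that occur are

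$$L_{t,a}=\{(q/a,\ a(qt-p)):p,q\in\mathbb Z\}.$$

**Theorem 1.** *Suppose that (A1) and (A2) hold, and let $\delta=\nu/8$. Let $J$ be a compact interval on which $f>0$. As $\hat n\to\infty$, uniformly in $x\in J$, we have $\kappa_3=\lambda^{-1/2}\gamma(t)(1+O(\lambda^{-\delta}))$ and*

$$\lambda R_{\mathbf n}(x)=(1+O(\lambda^{-\delta}))\,M(L_{t,a}).\tag{2}$$

*Moreover, for each fixed $d\ge5$, with the infimum taken over polynomials $p$ of degree at most $d$,*

$$\sqrt{2\pi}\,\lambda\inf_p\|F_{\mathbf n}-\Phi-p\phi\|=(1+O(\lambda^{-\delta}))\,M(L_{t,a}).\tag{3}$$

Let $\mathcal L$ be a random lattice distributed by the invariant probability measure on $SL_2(\mathbb R)/SL_2(\mathbb Z)$. Let $U$ be uniform on $[0,1]$ and independent of $\mathcal L$. The horocycle flow is $\mathcal H_s(\xi_1,\xi_2)=(\xi_1,\xi_2+s\xi_1)$. The next theorem is our main result.

**Theorem 2.** *Suppose that (A1) and (A2) hold and $\nu\ne1/2$. Fix any $x\ne0$ with $f(x)>0$. Let $\mathbf n$ be uniformly distributed on $\{1,\dots,K\}^N$, and let $K\to\infty$.*

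*1) In distribution,*

$$\Big(\sqrt{2\pi\lambda_{\mathbf n}}\,\Delta_{\mathbf n}(x),\ \lambda_{\mathbf n}R_{\mathbf n}(x)\Big)\Rightarrow\big(\gamma(U)/6,\ M(\mathcal L)\big).$$

*2) If $N=1$, then for each fixed $r$,*

$$\big(\lambda_{n+j}R_{n+j}(x)\big)_{0\le j\le r}\Rightarrow\big(M(\mathcal H_{j\tau}\mathcal L)\big)_{0\le j\le r},\qquad \tau=\frac{\nu xf(x)}{U^2+(1-U)^2}.$$

To describe the limit, put

$$\psi_s(y)=\sum_{l\ge1}\frac{\sin2\pi ly}{\pi l}e^{-2\pi^2l^2s^2},\qquad\Psi(s)=\|\psi_s\|,\qquad c_*=\frac6{\pi^2}\int_{\mathbb R}\Psi(s)\,ds.$$

**Proposition 1.** *$M(\mathcal L)$ is almost surely finite, and $\mathbb P(M(\mathcal L)>y)=c_*/y+O(y^{-2}\log^2y)$ as $y\to\infty$.*

This heavy tail produces a logarithm when the error is integrated over $x$.

**Theorem 3.** *Under the assumptions of Theorem 1, as $\hat n\to\infty$,*

$$\int_JR_{\mathbf n}(x)\,dx\sim\frac{c_*}2\,\frac{\log(\hat nb)}{\hat nb}\int_J\frac{dx}{f(x)}.$$

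**Corollary 1.** *Suppose that (A1) and (1) hold, $\varphi$ decays exponentially, and $b=c_0\hat n^{-1/5}$. If $x\ne0$ and $f(x)>0$, then $\hat n^{4/5}R_{\mathbf n}(x)\Rightarrow M(\mathcal L)/(c_0f(x))$ in the sense of Theorem 2. If $f(0)>0$, then*

$$\hat n^{2/5}\Delta_{\mathbf n}(0)\to\frac1{3\sqrt{\pi c_0f(0)}},\qquad \lambda_{\mathbf n}R_{\mathbf n}(0)\to\infty .$$

**Remark 1.** For each $\mathbf n$, the error $\Delta_{\mathbf n}(x)$ is a number. Theorem 2 describes the proportion of sampling regions for which this number lies in a given range.

**Remark 2.** In [2] the estimator is divided by its asymptotic standard deviation. Even for independent data this in general changes the scale by a factor $1+O(b)$, which at the optimal bin width would hide both terms studied here. We therefore standardize exactly.

## 3. Lemmas

In Lemmas 1 and 2 the assumptions of Theorem 1 are in force, and all estimates are uniform in $x\in J$. Put $\delta_0=\nu/7$, $\mu=\mathbb EV$ and $Z(u)=\mathbb Ee^{iu\cdot V}$. Let $\mathcal K_4$ be the Taylor polynomial of degree four of $\log Z$ at $0$.

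**Lemma 1.** *(a) The cumulants of $V$ of order at most four differ by $O(\lambda^{1-\delta_0})$ from those of two independent Poisson variables with mean $\lambda$.*

*(b) $|Z(u)|\le e^{-c\lambda|u|^2}+C\lambda^{-6}$ on $[-\pi,\pi]^2$.*

*(c) $Z(u)=e^{\mathcal K_4(u)}+O(\lambda^{-3/2}\log^5\lambda)$ for real $u$ with $|u|\le\lambda^{-1/2}\log\lambda$.*

**Proof.** We combine the shell expansion of Tikhomirov [10] with an induction on ratios in the manner of Dobrushin [11]. Put

$$r=2\lceil9/\nu\rceil,\qquad m=\lceil\hat n^{\nu/(7N)}\rceil,\qquad H=(2rm+1)^N.$$

Then $H^6b=O(\hat n^{-\delta_0})$. By (A2), two sets of observed sites at distance at least $m$ have mixing coefficient $O(\hat n^{-7})$. In $\mathbb C^2$, call $\{\max_l|\operatorname{Im}u_l|<1/H\}$ the wide strip and $\{\max_l|\operatorname{Im}u_l|\le1/\hat n\}$ the thin strip.

For a set $A$ of observed sites, let $V_A$ be the pair of counts from $A$, and let $Z_A(u)=\mathbb Ee^{iu\cdot V_A}$. Say that a site is *hit* if its observation lies in $I_k\cup I_{k+1}$. By (A1), one site is hit with probability $O(b)$, and two distinct sites with probability $O(b^2)$.

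For an observed site $\mathbf i\notin A$, define $A_j=\{\mathbf j\in A:|\mathbf j-\mathbf i|_\infty>jm\}$ and

$$\zeta_0=e^{iu\cdot V_{\{\mathbf i\}}}-1,\qquad \zeta_j=\zeta_{j-1}\big(e^{iu\cdot V_{A_{j-1}\setminus A_j}}-1\big),\quad1\le j\le r.$$

On the wide strip $|\zeta_j|\le C$, $\mathbb E|\zeta_0|\le Cb$, and $\mathbb E|\zeta_j|\le Cb^2H$ for $j\ge1$. If $\zeta_r\ne0$, each shell $A_{j-1}\setminus A_j$ with $j$ even contains a hit. These shells are at least $m$ apart, so

$$\mathbb P(\zeta_r\ne0)\le(CHb)^{r/2}+C\hat n^{-7}=O(\hat n^{-7}).$$

We have $\zeta_{j-1}e^{iu\cdot V_{A_{j-1}}}=(\zeta_{j-1}+\zeta_j)e^{iu\cdot V_{A_j}}$, and $\zeta_j$ depends only on sites at distance at least $m$ from $A_{j+1}$. The covariance inequality for bounded variables gives, on the thin strip,

$$Z_{A\cup\{\mathbf i\}}=Z_A+\sum_{j=0}^{r-1}(\mathbb E\zeta_j)Z_{A_{j+1}}+O(\hat n^{-7}).\tag{4}$$

By induction on $|A|$, define

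$$\rho(A,\mathbf i)=1+\sum_{j=0}^{r-1}\frac{\mathbb E\zeta_j}{\Pi(A_{j+1},A)}.$$

Here $\Pi(A',A)$ is the product of the factors $\rho$ met when the sites of $A\setminus A'$ are added to $A'$ in lexicographic order. Each denominator has at most $H$ factors, and $Hb\to0$. Induction therefore shows that $\rho$ is holomorphic and $|\rho-1|\le Cb$ on the wide strip.

With $\rho_0=1+\mathbb E\zeta_0$, it follows that $\rho-\rho_0=O(b^2H)$. This difference vanishes to second order at $0$, so Cauchy's estimate bounds it by $Cb^2H^3|u|^2$ for real $u$. Since $|\rho_0|\le1-cb|u|^2$ on $[-\pi,\pi]^2$, the same bound holds for $\rho$ with a smaller $c$. By periodicity and Cauchy's estimate, $|\rho|\le1+C/\hat n$ on the thin strip.

Let $\varepsilon_s$ be the supremum of $|Z_{A\cup\{\mathbf i\}}-\rho(A,\mathbf i)Z_A|$ over the thin strip, all $\mathbf i$ and all $|A|\le s$. Telescoping gives $|Z_A-\Pi(A_{j+1},A)Z_{A_{j+1}}|\le2H\varepsilon_{s-1}$. By (4), $\varepsilon_s\le C\hat n^{-7}+CbH\varepsilon_{s-1}$, so $\varepsilon_s=O(\hat n^{-7})$ uniformly in $s$. Adding all the sites in turn, we get

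$$Z=e^{\mathcal K}+O(\hat n^{-6})\tag{5}$$

on the thin strip, where $\mathcal K$ is a sum of $\hat n$ terms $\log\rho$. This proves (b).

On the wide strip $\mathcal K-\hat n\log\rho_0=O(\hat nb^2H)$. Each of the two bins has probability $bf(x)+O(b^2)$. By Cauchy's estimate, on $\mathbb R^2$ the derivatives of order at most five of

$$\mathcal K(u)-\lambda(e^{iu_1}+e^{iu_2}-2)$$

are therefore $O(\lambda H^6b)=O(\lambda^{1-\delta_0})$. On the polydisc of radius $1/\hat n$, (5) gives $\log Z-\mathcal K=O(\hat n^{-6})$. Hence the derivatives of $\log Z$ and $\mathcal K$ at $0$ of order at most four differ by $O(\hat n^{-2})$. This proves (a), and Taylor's formula with (5) proves (c). ∎

Put $\sigma^2=\operatorname{Var}(w\cdot V)$ and

$$G(z)=\Phi(z)-\phi(z)\Big[\frac{\kappa_3}6(z^2-1)+\frac{\kappa_4}{24}(z^3-3z)+\frac{\kappa_3^2}{72}(z^5-10z^3+15z)\Big].$$

By Lemma 1(a), $\sigma^2=\lambda|w|^2(1+O(\lambda^{-\delta_0}))$ and $\kappa_4=O(1/\lambda)$, and $\kappa_3$ is as stated in Theorem 1.

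**Lemma 2.** *There is a real polynomial $Q$ of bounded degree, with coefficients $O(\lambda^{-\delta_0})$, such that the function*

$$g(\mu+\sqrt\lambda\,y)=\lambda^{-1}\phi(y_1)\phi(y_2)(1+Q(y))$$

*satisfies, uniformly in $z$,*

$$\sum_{v\in\mathbb Z^2}|\mathbb P(V=v)-g(v)|=O(\lambda^{-5/4}),\qquad\int_{w\cdot(y-\mu)\le\sigma z}g(y)\,dy=G(z)+O(\lambda^{-5/4}).$$

**Proof.** Write $\mathcal K_4(u)=iu\cdot\mu-\lambda|u|^2/2+q(\sqrt\lambda u)$. By Lemma 1(a), the polynomial $q$ has coefficients $O(\lambda^{-\delta_0})$, and it has no constant or linear term. Let $g$ have Fourier transform

$$\hat g(u)=e^{iu\cdot\mu-\lambda|u|^2/2}\sum_{l=0}^{\lceil2/\delta_0\rceil}\frac{q(\sqrt\lambda u)^l}{l!}.$$

Then $g$ has the stated form. Lemma 1(b), (c) and Fourier inversion give $\mathbb P(V=v)-g(v)=O(\lambda^{-5/2}\log^7\lambda)$ uniformly in $v$. The sum of these errors over the disc $|v-\mu|\le\sqrt\lambda\log\lambda$ is $O(\lambda^{-5/4})$.

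Outside the disc, $\sum|g(v)|=O(\lambda^{-2})$. Poisson summation gives $\sum_vg(v)=1+O(\lambda^{-2})$. So $V$ lies outside the disc with probability $O(\lambda^{-5/4})$, and the first claim follows.

For the second claim, consider the Fourier-Stieltjes transforms of the two functions of $z$. For $|s|\le\log\lambda$, both equal

$$\exp\big(-s^2/2+\kappa_3(is)^3/6+\kappa_4(is)^4/24\big)+O(|s|\lambda^{-4/3}).$$

For larger $|s|$, both are $O(e^{-cs^2})$. Divide their difference by $|s|$ and integrate. ∎

Let $\psi(y)=1/2-\{y\}$ be the right-continuous sawtooth. For $a\ge1$, put

$$B(y,\eta)=\sum_{j\in\mathbb Z}\phi(j/a-\eta)\,\psi(y-jt).$$

Sums of this kind appear in [7]. For integers $j,l$,

$$B(y+l+jt,\ \eta+j/a)=B(y,\eta).\tag{6}$$

**Lemma 3.** *Write $M=M(L_{t,a})$.*

*(a) $M=\sup B=-\inf B\ge\phi(0)/2$.*

*(b) Let $\epsilon>0$, and let $p$ be a polynomial of bounded degree with bounded coefficients. Then, uniformly in $t,a,y,\eta$,*

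$$\Big|\sum_j(p\phi)(j/a-\eta)\,\psi(y-jt)\Big|\le C_\epsilon a^\epsilon M.$$

*The same holds with $\psi$ replaced by its periodic primitive $\psi_2$ of mean zero.*

**Proof.** Expand $\psi(y)=\sum_{q\ne0}e(qy)/(2\pi iq)$ and apply Poisson summation in $j$. This shows that $B(y,\eta)$ has the Fourier series of $D_{L_{t,a}}(ay,-\eta)$. The function $B$ is right-continuous in $y$, continuous in $\eta$, and odd almost everywhere. Also $B(\cdot,0)$ jumps by at least $\phi(0)$ at $0$. This gives (a).

We have $\|\partial_\eta^{l'}B\|\le C_{l'}a$ for every $l'$. The Landau-Kolmogorov inequality gives $\|\partial^l_\eta B\|\le CM^{1-l/l'}a^{l/l'}$, which is at most $Ca^\epsilon M$ for large $l'$. Each $p\phi$ is a linear combination of derivatives of $\phi$, so (b) follows for $\psi$. It extends to $\psi_2$ because $\psi_2=\psi*\psi$ on the circle. ∎

Fix a smooth probability density $k_0$ supported in $[0,1]$, and let $\hat k_0(s)=\int k_0(y)e(-sy)\,dy$. Let $D_L^\epsilon$ be the series $D_L$ with its terms multiplied by $\hat k_0(\epsilon\xi_1)$. Put

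$$\Sigma_R(L)=\sum_{\xi\in L,\ \xi_1\ne0,\ |\xi|>R}|\xi_1|^{-1}(1+|\xi|)^{-6},\qquad W(\xi)=\frac{\Psi(\xi_2)}{\xi_1}.$$

The function $\psi_s$ is a Gaussian smoothing of $\psi$. Hence $\Psi$ decreases in $|s|$, and $\Psi(s)\le\min(1/2,Ce^{-2\pi^2s^2})$.

Call $L$ *admissible* if $\Sigma_0(L)<\infty$ and $\sum_{\xi\in L,\,\xi_1=0}e^{-2\pi^2\xi_2^2}\le2$. Every $L_{t,a}$ with $a\ge1$ is admissible.

**Lemma 4.** *Let $L$ be admissible.*

*(a) $\|D_L^\epsilon\|\le M(L)\le\|D^\epsilon_L\|+2\epsilon$ for all $\epsilon>0$.*

*(b) With $\xi$ ranging over the primitive vectors of $L$, and with an absolute constant $C$,*

$$\sup_{\xi_1>0}W(\xi)\le M(L)\le C+\sum_{0<\xi_1\le1}W(\xi).$$

**Proof.** (a) By Poisson summation,

$$\sum_{\xi\in L}\hat k_0(\epsilon'\xi_1)e^{-2\pi^2\xi_2^2}e(\xi\cdot y)$$

is a periodization of a nonnegative function. Hence $\partial_{y_1}D_L^{\epsilon'}\ge-2$. Averaging $D^{\epsilon'}_L$ in $y_1$ against $k_0$ at scale $\epsilon$ therefore lowers its supremum norm by at most $2\epsilon$. The averaged function is also an average of $D_L^\epsilon$. Thus $\|D_L^{\epsilon'}\|\le\|D_L^\epsilon\|+2\epsilon$.

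A weak-* limit as $\epsilon'\to0$ has the series $D_L$, which gives the upper bound. The lower bound holds because $D^\epsilon_L$ is an average of $D_L$.

(b) Averaging $D_L$ over the subgroup $\{\xi\cdot y\in\mathbb Z\}$ of the torus keeps only the frequencies in $\mathbb Z\xi$. The result is $\xi_1^{-1}\psi_{\xi_2}(\xi\cdot y)$, which gives the lower bound.

For the upper bound, use (a) with $\epsilon=1$ and group the frequencies by primitive vectors. The group of $\xi$ has norm at most $W(\xi)$, and also at most $C\xi_1^{-3}e^{-2\pi^2\xi_2^2}$.

A rectangle of area $\mathcal A$ centred at $0$ contains at most $2+2\mathcal A$ primitive vectors. Indeed, unless they are all parallel, consecutive ones span non-overlapping triangles of area at least $1/2$. Summation over dyadic rectangles now bounds the contribution of $\xi_1>1$ by a constant. ∎

**Lemma 5.** *(a) (Siegel [12].) For Borel $h\ge0$,*

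$$\mathbb E\sum_{\xi\in\mathcal L\setminus\{0\}}h(\xi)=\int h,\qquad \mathbb E\sum_{\xi\in\mathcal L\text{ primitive}}h(\xi)=\frac6{\pi^2}\int h.$$

*(b) (Equidistribution of closed horocycles; see [13], Section 5.) As $A\to\infty$, $(U,L_{U,A})\Rightarrow(U,\mathcal L)$.*

If $h\ge0$ decreases in $|\xi_1|$, the mean of its sum over the points of $L_{U,A}$ with $\xi_1\ne0$ is

$$\frac1A\sum_{q\ne0}\int h(q/A,s)\,ds\le\int h.$$

Apply this and Lemma 5(a) to $h=|\xi_1|^{-1/2}(1+|\xi|)^{-5/2}$. Since the square root is subadditive, for all $A\ge1$ and $R\ge0$,

$$\mathbb E\,\Sigma_R(L_{U,A})^{1/2}+\mathbb E\,\Sigma_R(\mathcal L)^{1/2}\le C(1+R)^{-1/2}.\tag{7}$$

In particular, $\mathcal L$ is almost surely admissible.

The last two lemmas allow us to replace $U$ by the actual position $t$.

**Lemma 6.** *Let $\nu\ne1/2$, and fix $\beta,c_1,c_2,c_3,\epsilon>0$. There is $\delta_1>0$ with the following property. Let $S^\epsilon\le P\le S^{\nu/14}$, and let $\mathcal P$ be a set of integers in $[P,2P]$. Let $\Omega$ be a real trigonometric polynomial of period one and mean zero, with $\|\Omega\|\le1$ and degree at most $c_3S^{1-\nu}$. Then, for large $S$,*

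$$\sum_{c_1S/P\le k\le c_2S/P}\Big|\sum_{p\in\mathcal P}\Omega(\beta(pk)^\nu)\Big|^2\le CS^{1-\delta_1}P.$$

**Proof.** Majorize the range of $k$ by $\chi(kP/S)$, where $\chi\ge0$ is smooth with compact support in $(0,\infty)$. Apply Poisson summation in $k$, with dual variable $l$. By Bernstein's inequality, the third derivative of the summand is $O(P^5)$. The terms with $|l|>P^2$ therefore contribute $O(S)$.

Put $T=S^\nu$ and $\omega_p=(p/P)^\nu\in[1,2]$, and substitute $k=k(y)=P^{-1}(y/\beta)^{1/\nu}$. The $l$-th term becomes $(S/P)\sum_{p,p'}I_l(p,p')$, where

$$I_l(p,p')=\frac1T\int\Omega(\omega_py)\,\Omega(\omega_{p'}y)\,h(y)\,dy,\qquad h(y)=\chi_1(y/T)\,e(-lk(y)).$$

Here $\chi_1\ge0$ is a fixed smooth function with compact support in $(0,\infty)$.

*The terms with $l\ne0$.* Write $\nabla_sh(y)=h(y)\overline{h(y+s)}$. If $\Omega_1$ has period $s\le1$ and $\|\Omega_1\|\le1$, periodization and the Cauchy-Schwarz inequality give

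$$\Big|\int\Omega_1h_1\Big|^2\le\int_0^s\Big|\sum_jh_1(y+js)\Big|^2dy=\sum_j\int\nabla_{js}h_1$$

for every continuous $h_1$ of compact support. Use this with $s=1/\omega_p$, and then with $s=1/\omega_{p'}$. Both factors $\Omega$ disappear, and

$$|TI_l(p,p')|^4\le CT\sum_{|j|,|j'|\le CT}\Big|\int\nabla_{j'/\omega_{p'}}\nabla_{j/\omega_p}h\Big|.$$

The terms with $jj'=0$ sum to $O(T^2)$. In the other terms the amplitude has bounded variation, and the phase is $l$ times a double difference of $k(y)$.

Since $1/\nu\notin\{1,2\}$, we have $|k'''|\asymp S/(PT^3)$ on the relevant interval, and neither $k'''$ nor $k''''$ changes sign. The derivative of the phase is therefore monotone, with modulus at least $c|jj'|S/(PT^3)$. The first derivative test gives

$$|I_l(p,p')|^4\le C\big(T^{-1}+PS^{-1}\log^2S\big)\le CP^{-12}.$$

Thus the terms with $0<|l|\le P^2$ contribute $O(S)$.

*The term $l=0$.* Write $\Omega(y)=\sum_{m\ne0}\hat\Omega_me(my)$, so that $\sum|\hat\Omega_m|^2\le1$. Majorize $\chi_1$ by a nonnegative integrable function whose Fourier transform has compact support. Using $2|\hat\Omega_m\hat\Omega_{m'}|\le|\hat\Omega_m|^2+|\hat\Omega_{m'}|^2$, we get

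$$\sum_{p,p'}I_0(p,p')\le C\max_{1\le m\le c_3S^{1-\nu}}\#\big\{(p,p'):\operatorname{dist}(m(p/p')^\nu,\mathbb Z)\le C/T\big\}.$$

We count by divided differences, as in Huxley and Sargos [14]. Fix $m$ and $p'$, and choose $d\ge2$ with $P^{d-2}\le m<P^{d-1}$. Then $d$ is bounded in terms of $\epsilon$. Suppose that $d+1$ of the counted values of $p$ lie in an interval of length $\ell$.

By the mean value theorem, the divided difference of $m(p/p')^\nu$ at these points has modulus between $cP^{-2}$ and $CP^{-1}$. Replacing the function values by the nearest integers changes it by $O(1/T)=o(P^{-2})$. The result is a nonzero rational of modulus $O(1/P)$, with denominator at most $\ell^{d(d+1)/2}$. Hence $\ell\ge cP^{2/(d(d+1))}$.

So at most $CP^{1-2/(d(d+1))}$ values of $p$ are counted. The term $l=0$ is therefore $O(SP^{1-2/(d(d+1))})$ for the largest possible $d$. As $P\ge S^\epsilon$, the lemma follows. ∎

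**Lemma 7.** *Let $\nu\ne1/2$, $\beta\ne0$ and $D>0$. Let $\mathcal B$ be a box with nonempty interior and compact closure in $(0,\infty)^N$, and let $\mathbf n$ be uniform on the integer points of $K\mathcal B$. Divide $[0,1)$ into $Q_K=\lfloor DK^{N(1-\nu)}\rfloor$ equal cells. As $K\to\infty$, the total variation distance between the law of the cell containing $\{\beta\hat n^\nu+1/2\}$ and the uniform law tends to zero.*

**Proof.** Put $S=K^N$. We first show that, uniformly over $\Omega$ as in Lemma 6,

$$\sum_{\mathbf n\in K\mathcal B}\Omega(\beta\hat n^\nu)=o(S).\tag{8}$$

By reflection we may take $\beta>0$. We use the device of Kátai [15], which was applied to horocycle flows in [16].

Let $\mathcal Q$ be the set of primes in $[S^\epsilon,S^{\nu/(14N)}]$. Then $\ell=\sum_{p\in\mathcal Q}1/p$ tends to $\log(\nu/(14N\epsilon))$. Let $E_1$ be the range of $n_1$. Turán's variance bound for the number of prime factors of $n_1$ in $\mathcal Q$ shows that the sum in (8) equals

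$$\frac1\ell\sum_{p\in\mathcal Q}\ \sum_{m:\,pm\in E_1}\ \sum_{n_2,\dots,n_N}\Omega\big(\beta(pmn_2\cdots n_N)^\nu\big)+O(S\ell^{-1/2}).$$

Split $\mathcal Q$ into $O(\log^2S)$ ranges $[P,P(1+1/\log S))$. In each range replace the condition $pm\in E_1$ by $Pm\in E_1$. This changes $O(1+K/(p\log S))$ values of $m$ for each $p$, so the total cost is $o(S)$.

Now $k=mn_2\cdots n_N$ is of order $S/P$, and by the divisor bound it has at most $S^{o(1)}$ representations. By the Cauchy-Schwarz inequality and Lemma 6, each range contributes at most $S^{1-\delta_1/2+o(1)}$. Letting $K\to\infty$ and then $\epsilon\to0$ proves (8).

Let $E$ be a union of cells, and let $\eta>0$. Convolve the indicator of the $\eta/Q_K$-neighbourhood of $E$ with the Fejér kernel of degree $\lceil Q_K/\eta^2\rceil$. The result takes values in $[0,1]$, is at least $1-C\eta$ on $E$, and has integral at most $|E|+2\eta$. Apply (8) to its centred translate by $1/2$. This gives

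$$\mathbb P(\{\beta\hat n^\nu+1/2\}\in E)\le|E|+C\eta+o(1),$$

uniformly in $E$, which proves the lemma. ∎

## 4. Proofs

**Proof of Theorem 1** Write $M=M(L_{t,a})$ and $w^\perp=(-t,1-t)$. The map $(s,j)\mapsto s(1,1)+jw^\perp$ has Jacobian one. It sends $(l+jt,j)$ to $(l,l+j)$, and the scalar product of its value with $w$ is $s$. Put

$$g_j(s)=g(s(1,1)+jw^\perp),\qquad\zeta(s)=\frac{s-w\cdot\mu}{|w|\sqrt\lambda},\qquad\eta(s)=\frac{(\mu-s(1,1))\cdot w^\perp}{|w|\sqrt\lambda}.$$

In the orthonormal basis $w/|w|,\ w^\perp/|w|$, Lemma 2 gives

$$g_j(s)=\lambda^{-1}\phi(\zeta)\,\phi(j/a-\eta)\,\big(1+\tilde Q(\zeta,\ j/a-\eta)\big),$$

where $\tilde Q$ has bounded degree and coefficients $O(\lambda^{-\delta_0})$. Both $\zeta$ and $\eta$ are affine in $s$, with slope $O(\lambda^{-1/2})$.

Let $\psi_3$ be a periodic primitive of $\psi_2$. The Euler-Maclaurin formula reads

$$\sum_{l:\,l+jt\le s}g_j(l+jt)=\int_{-\infty}^sg_j+\psi(s-jt)g_j(s)-\psi_2(s-jt)g_j'(s)+\psi_3(s-jt)g_j''(s)-\int_{-\infty}^s\psi_3(y-jt)g_j'''(y)\,dy .$$

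Take $s=w\cdot\mu+\sigma z$ and sum over $j$. By Lemma 2, the left side gives $F_{\mathbf n}(z)+O(\lambda^{-5/4})$. The terms on the right are as follows.

- The first gives $G(z)+O(\lambda^{-5/4})$, by Poisson summation in $j$ and Lemma 2.
- The second gives $\lambda^{-1}\phi(\zeta)B(s,\eta)+O(\lambda^{-1-\delta_0}a^\epsilon M)$, by Lemma 3(b).
- The third gives $O(\lambda^{-3/2}a^\epsilon M)$, again by Lemma 3(b).
- The last two give $O(\lambda^{-3/2})$, on taking absolute values.

We have $M\ge\phi(0)/2$ and $\phi(\zeta)=\phi(z)+O(\lambda^{-\delta_0})$. Taking $\epsilon$ small, we obtain, uniformly in $z$,

$$F_{\mathbf n}(z)-G(z)=\lambda^{-1}\phi(z)B(s,\eta(s))+O(\lambda^{-1-\delta}M).\tag{9}$$

Next we show that both extremes of $B$ are nearly attained close to $z=0$. For either sign, choose $(y,\eta_0)$ with $\pm B(y,\eta_0)\ge M(1-1/\lambda)$. By (6), we may first arrange that $|\eta_0-\eta(w\cdot\mu)|\le1/a$, and then that $0\le y-w\cdot\mu<1$. Thus $|\eta(y)-\eta_0|\le C\lambda^{-1/2}$. By Lemma 3(b), $\|\partial_\eta B\|\le Ca^\epsilon M$. So (9) yields points $z_\pm\in[0,C\lambda^{-1/2}]$ with

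$$F_{\mathbf n}(z_\pm)-G(z_\pm)=\pm\phi(0)\lambda^{-1}M(1+O(\lambda^{-\delta})).\tag{10}$$

By (9), $\|F_{\mathbf n}-G\|\le\phi(0)\lambda^{-1}M(1+O(\lambda^{-\delta}))$.

The function $G-\Phi$ is $\kappa_3(1-z^2)\phi(z)/6$ plus an odd function of modulus at most $C\lambda^{-1}\min(|z|,1)$. Also $|(1-z^2)\phi(z)|\le\phi(0)-c\min(z^2,1)$ and $\kappa_3\asymp\lambda^{-1/2}$. Hence both $\|G-\Phi\|$ and $G(z_+)-\Phi(z_+)$ equal $\phi(0)\kappa_3/6+O(\lambda^{-3/2})$. With (10), this proves (2).

The upper bound in (3) is attained by $G$. Suppose that $\tilde G=\Phi+p\phi$ is at least as close to $F_{\mathbf n}$ as $G$ is. Then $\|\tilde G-G\|\le CM/\lambda$. These differences lie in a fixed finite-dimensional space, so also $\|(\tilde G-G)'\|\le CM/\lambda$. Evaluating $F_{\mathbf n}-\tilde G$ at $z_+$ and $z_-$ and using (10) gives the lower bound. ∎

**Proof of Proposition 1** Finiteness follows from (7) and Lemma 4(a). Let $\ell=\log y$. The rectangle $(0,1/(4\ell)]\times[-\ell,\ell]$ contains at most one primitive vector, since two would have a nonzero determinant of modulus at most $1/2$. Let $W^*$ be the value of $W$ at this vector, or $0$ if there is none.

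There are $O(\ell)$ other primitive vectors in $(0,1]\times[-\ell,\ell]$, each with $W\le2\ell$. Let $W'$ be the sum of $W$ over the primitive vectors with $0<\xi_1\le1$ and $|\xi_2|>\ell$. Lemma 4(b) gives

$$W^*\le M(\mathcal L)\le W^*+C\ell^2+W'.$$

By Lemma 5(a), $\mathbb P(W'>1)\le\mathbb E\sqrt{W'}\le Ce^{-\pi^2\ell^2}$. The same lemma gives, for $y'\ge2\ell$,

$$\mathbb P(W^*>y')=\frac6{\pi^2y'}\int_{-\ell}^{\ell}\Psi .$$

Take $y'=y$ and $y'=y-C\ell^2-1$. ∎

**Proof of Theorem 2** Here $t=\{\beta\hat n^\nu+1/2\}$ with $\beta=x/c_0\ne0$.

Divide $(0,1]^N$ into $D^N$ equal cubes, and set aside those on which some coordinate falls below $D^{-1/2}$. Their total volume is $O(D^{-1/2})$. For each remaining cube $\mathcal B$ there is a number $A$ with $\lambda=A^2(1+O(D^{-1/2}))$ on $K\mathcal B$, and $A^2\le CK^{N(1-\nu)}$.

By Lemma 7, conditionally on the cube, $t$ can be coupled with a uniform variable $U$ so that both lie in the same cell with probability $1-o(1)$. On this event $A^2|t-U|\le C/D$. On the cubes set aside, take $A=K$ and an independent $U$.

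Now let $D\to\infty$ sufficiently slowly with $K$. We obtain a uniform $U$, independent of $A$, such that in probability

$$A\to\infty,\qquad\lambda/A^2\to1,\qquad A^2(t-U)\to0.$$

By direct calculation,

$$L_{t,a}=\operatorname{diag}(A/a,\ a/A)\,\mathcal H_{A^2(t-U)}\,L_{U,A}.\tag{11}$$

The matrix in (11) equals $\operatorname{diag}(|w(U)|,1/|w(U)|)+o(1)$ in probability. Lemma 5(b) and the invariance of the law of $\mathcal L$ give

$$(t,L_{t,a})\Rightarrow(U,\mathcal L).\tag{12}$$

We do not assume that $M$ is continuous, so we truncate. Let $M_{\epsilon,R}(L)$ be the supremum norm of the part of $D^\epsilon_L$ with $|\xi|\le R$. It is continuous at every lattice that has no nonzero point on the circle $|\xi|=R$ or on the axis $\xi_1=0$. Almost every lattice is of this kind. By Lemma 4(a), for admissible $L$,

$$|M(L)-M_{\epsilon,R}(L)|\le2\epsilon+C_\epsilon\Sigma_R(L).$$

For $\Gamma$ in a compact set of lower triangular matrices of determinant one, $\Sigma_R(\Gamma L)\le C\Sigma_{R/C}(L)$. By (11) and (7), $\Sigma_R(L_{t,a})$ therefore tends to zero in probability as $K\to\infty$ and then $R\to\infty$. The same holds for $\Sigma_R(\mathcal L)$.

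Apply the continuous mapping theorem to (12) and $M_{\epsilon,R}$, then let $R\to\infty$ and $\epsilon\to0$. This gives

$$(t,M(L_{t,a}))\Rightarrow(U,M(\mathcal L)).$$

By Theorem 1, $\lambda R_{\mathbf n}(x)=(1+o(1))M(L_{t,a})$. Consequently $\sqrt{2\pi\lambda}\,\Delta_{\mathbf n}(x)=\gamma(t)/6+o(1)$ in probability. This proves 1).

Now let $N=1$, and let $t',a'$ correspond to the sample size $n+j$. Modulo one,

$$t'-t=\beta\big((n+j)^\nu-n^\nu\big)=(1+o(1))\,\frac{j\nu x}{nb}.$$

The lattice $L_{t,a}$ depends on $t$ only modulo one. The function $|w(t)|$ is continuous on the circle, so $a'/a\to1$. Since $a^2=nbf(x)/|w(t)|^2$, the calculation in (11) gives

$$L_{t',a'}=\Gamma_jL_{t,a},\qquad\Gamma_j=\mathcal H_{j\nu xf(x)/|w(t)|^2}+o(1),$$

with $\Gamma_j$ lower triangular. By (12), the $r+1$ lattices converge jointly to $(\mathcal H_{j\tau}\mathcal L)_{0\le j\le r}$. Each of these has the law of $\mathcal L$, so the truncation argument applies to every coordinate. Theorem 1 then gives 2). ∎

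**Proof of Theorem 3** Consider an interval of length $b$ on which $k$ is constant. Put $A=\sqrt{\hat nb}$ and $\ell=\log A$. On this interval $a=a(t)\asymp A$, and $\log a(t)$ has a bounded derivative.

In Lemma 4(b), the vectors with $0<\xi_1\le1$ and $|\xi_2|>\ell$ contribute $O(A^2e^{-2\pi^2\ell^2})=o(1)$. The others come from reduced fractions $p/q\in[0,1]$ and contribute

$$W_{p/q}(t)=\frac aq\,\Psi(a(qt-p))\,\mathbf 1\{a|qt-p|\le\ell\}.$$

As in the proof of Proposition 1, at most one $W_{p/q}(t)$ with $q\le cA/\ell$ is nonzero. Hence

$$\sum_{q\le cA/\ell}W_{p/q}(t)\le M(L_{t,a})\le C+\sum_{q\le CA}W_{p/q}(t).$$

On the support of $W_{p/q}$, the value of $a$ is constant up to a factor $1+O(\ell/A)$. Since $\Psi$ decreases in $|s|$,

$$\int_0^1W_{p/q}\,dt=(1+o(1))\,q^{-2}\int_{\mathbb R}\Psi,$$

uniformly for $q\ge2$. The fractions with $q=1$ contribute $O(1)$.

The sum of $q^{-2}$ over reduced fractions in $[0,1]$ with $q\le y$ is $6\pi^{-2}\log y+O(1)$. Therefore $\int_0^1M(L_{t,a})\,dt\sim c_*\log A$, uniformly over the intervals that meet $J$. Apply (2) and sum over these intervals. The two incomplete intervals at the ends of $J$ contribute a fraction $O(b)$ of the total. ∎

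**Proof of Corollary 1** Exponential decay implies (A2), so the first claim follows from Theorem 2. At $x=0$ we have $t=1/2$ for every $\mathbf n$. Summing separately over even and odd $j$ gives

$$B(y,\eta)=\tfrac a2\big(\psi(y)+\psi(y-\tfrac12)\big)+o(1)=\tfrac a2\psi(2y)+o(1).$$

Thus $M(L_{t,a})\sim a/4=\sqrt{2\lambda}/4$. Since $\gamma(1/2)=1/\sqrt2$, Theorem 1 gives $\lambda R_{\mathbf n}(0)\to\infty$ and

$$\sqrt{2\pi\lambda}\,\Delta_{\mathbf n}(0)\to\frac{\sqrt2}{12}+\frac{\sqrt2}4=\frac{\sqrt2}3 .\qquad∎$$

## 5. Conclusion

Under (A1) and (A2), the Berry-Esseen error of the exactly standardized frequency polygon is determined by its skewness and by one planar lattice. For $\nu\ne1/2$, at each fixed $x\ne0$ with $f(x)>0$, that lattice equidistributes as the sampling region varies. The part of the error that survives Edgeworth correction is then of order $1/(\hat nb)$ for most regions, with a universal heavy-tailed coefficient.

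We have not optimized the exponent in (A2). Theorem 2 does not cover $\nu=1/2$, where the third derivative used in Lemma 6 vanishes. For $N\ge2$ it averages over rectangles and makes no claim along the cubes $\mathbf n=(n,\dots,n)$.
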